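\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathrm{P}^{\Gamma}}
\newcommand{\prob}{\ensuremath{1|\U|\min_{\sigma}\sum_j U_j(\sigma)}}
\newcommand{\probx}{\ensuremath{1|\U|\min_{\sigma}\max_{p}\sum_j U_j(\sigma,p)}}

\begin{document}

\title{Robust Single-Machine Scheduling with Budgeted Uncertainty:\\ XNLP-Hardness and Nearly Tight Bounds under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of minimizing the number of tardy jobs on a single machine when at most $\Gamma$ processing times deviate from their nominal values, and a job is tardy if it misses its due date in some scenario. Goldberg and Shabtay proved that the problem is W[1]-hard with respect to $\Gamma$ and solvable in $O(n^{\Gamma+3})$ time. We improve both results. The problem is strongly NP-hard, and with unary input it is XNLP-complete with respect to $\Gamma$, and hence W[$t$]-hard for every $t$. It can be solved in $O(n^{\Gamma+1}\log n)$ time for every $\Gamma\ge1$. Under the Strong Exponential Time Hypothesis (SETH), it cannot be solved in $O(n^{\Gamma-\varepsilon})$ time for any fixed $\Gamma\ge2$ and $\varepsilon>0$. The lower bound holds even when due dates and deviations are agreeable, and for that case we give a matching $O(n^{\Gamma}\log n)$ time algorithm for fixed $\Gamma\ge 2$. Finally, we answer two questions of Goldberg and Shabtay on the variant in which tardy jobs are counted separately in each scenario. Already for $\Gamma=1$, that variant is strongly NP-hard, and with binary input it is W[1]-hard with respect to the number of jobs with nonzero deviations.
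\end{abstract}

\section{Introduction}

With known processing times, the number of tardy jobs on a single machine is minimized in $O(n\log n)$ time by the algorithm of \citet{Moore}. If early completion must be guaranteed even when up to $\Gamma$ jobs take longer than planned, the problem becomes NP-hard, although it stays polynomial for every fixed $\Gamma$ \citep{GS}. This paper asks how the running time must grow with $\Gamma$, and whether small numbers help. We show that the problem remains hard with polynomially bounded numbers. We also show that, under SETH, the best exponent of $n$ lies between $\Gamma$ and $\Gamma+1$ for every fixed $\Gamma\ge2$. We first review the background in robust scheduling and parameterized complexity.

\subsection{Robust Scheduling}

In the budgeted uncertainty model of \citet{BS}, each job $j\in[n]:=\{1,\dots,n\}$ has a nominal processing time $\bar p_j$ and a deviation $\hat p_j$. The set of scenarios is
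\[
\U=\Big\{p~:~p_j=\bar p_j+\delta_j\hat p_j\ \ \forall j\in[n],\quad \delta\in\{0,1\}^n,\quad \sum_{j=1}^n\delta_j\le\Gamma\Big\}.
\]
The model has been applied to weighted completion time and makespan \citep{BPP19}, to flow shops \citep{GHS}, and to the number of tardy jobs \citep{BPP23,GS}.

The closest earlier work is that of \citet{GS}. For the robustness parameter $\Gamma$, they prove W[1]-hardness by a reduction from $k$-sum, and give an $O(n^{\Gamma+3})$ time dynamic program (DP). They also prove NP-hardness for two distinct due dates, give a pseudo-polynomial algorithm for any constant number of due dates, and show fixed-parameter tractability in the number of jobs with nonzero deviations. Both of their reductions start from problems that are solvable in pseudo-polynomial time, so neither excludes a pseudo-polynomial algorithm for the general problem. We are not aware of any later improvement of these results.

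\subsection{Parameterized Complexity}

For input size $s$ and parameter $k$, an FPT algorithm runs in $f(k)s^{O(1)}$ time and an XP algorithm runs in $s^{f(k)}$ time, where $f$ is computable. We use two further notions. The first is due to \citet{EST} and was developed by \citet{BGNS}.

\begin{definition}
XNLP is the class of parameterized problems that a nondeterministic algorithm can solve using, simultaneously, $f(k)s^{O(1)}$ time and $f(k)\log s$ space, for some computable $f$.
\end{definition}

Hardness for XNLP is defined by parameterized reductions that use $O(f(k)+\log s)$ space. An XNLP-hard problem is W[$t$]-hard for every $t$ \citep[Lemma~2.2]{BGNS}. The second notion, which goes back to \citet{IP}, allows lower bounds on the exponent of an XP algorithm.

\begin{definition}
The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time.
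\end{definition}

\subsection{Outline of the Paper}

Section~\ref{sec:def} defines the problem and lists the results. Section~\ref{sec:gamma} proves the lower bounds and presents the general algorithm. Section~\ref{sec:agree} matches the SETH bound on agreeable instances, and Section~\ref{sec:expost} treats the ex post variant. Section~\ref{sec:sum} concludes.

\section{A Formal Definition of the Problem and Goals}\label{sec:def}

\subsection{Problem Definition}

An instance consists of $n$ jobs with nonnegative integer data $\bar p_j$, $\hat p_j$ and $d_j$ (the due date), and an integer $1\le\Gamma\le n$. A schedule is a permutation $\sigma$ of the jobs, which are processed in this order without idle time. Let $U_j(\sigma,p)=1$ if job $j$ completes after $d_j$ in scenario $p$, and $U_j(\sigma,p)=0$ otherwise. Job $j$ is \emph{early} if $U_j(\sigma):=\max_{p\in\U}U_j(\sigma,p)$ is zero, and \emph{tardy} otherwise. Minimizing the number of tardy jobs is denoted by \prob. Hardness statements refer to the decision version. Running times count additions and comparisons at unit cost.

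An instance is \emph{agreeable} if $d_i<d_j$ implies $\hat p_i\le\hat p_j$. We write $k_u$ for the number of jobs with $\hat p_j>0$, and $(x)_+$ for $\max\{x,0\}$.

\begin{remark}
In the \emph{ex post} variant \probx\ of \citet{BPP23}, tardy jobs are counted after the scenario is revealed. They proved it NP-hard. \citet{GS} ask whether it is in XP or para-NP-hard with respect to $\Gamma$, and whether it is FPT with respect to $k_u$.
\end{remark}

\subsection{Research Objectives}

Our main objective is to sharpen both sides of the analysis of \prob\ with respect to $\Gamma$. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item The problem is strongly NP-hard (Corollary~\ref{cor:np}). With unary input it is XNLP-complete with respect to $\Gamma$ (Corollary~\ref{cor:xnlp}).
\item Under SETH, it has no $O(n^{\Gamma-\varepsilon})$ time algorithm for any fixed $\Gamma\ge2$ and $\varepsilon>0$, even on agreeable instances with polynomially bounded numbers (Corollary~\ref{cor:seth}).
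\item It is solvable in $O(n^{\Gamma+1}\log n)$ time (Theorem~\ref{thm:xp}). For fixed $\Gamma\ge2$, agreeable instances are solvable in $O(n^\Gamma\log n)$ time (Theorem~\ref{thm:agree}).
\end{enumerate}
In addition, Theorem~\ref{thm:expost} answers both questions on the ex post variant.

\subsection{A Key Property of an Optimal Schedule}

Index the jobs in earliest due date (EDD) order, $d_1\le\dots\le d_n$, with ties broken arbitrarily, and put $d_0=0$. For $S\subseteq[n]$, let $\bar p(S)=\sum_{j\in S}\bar p_j$. List the deviations of the jobs of $S$ in nonincreasing order, followed by $\Gamma$ zeros, and let $\tau_k(S)$ be the sum of the first $k$ entries of this list. We call $S$ \emph{feasible} if
\begin{equation}\label{eq:feas}
\bar p(S\cap[j])+\tau_\Gamma(S\cap[j])\le d_j\qquad\text{for all } j\in S.
\end{equation}
Subsets of feasible sets are feasible, and a feasible $S\subseteq[t]$ satisfies $\bar p(S)+\tau_\Gamma(S)\le d_t$. The next lemma restates Lemma~1 of \citet{GS}.

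\begin{lemma}\label{lem:edd}
The maximum number of early jobs equals the maximum size of a feasible set.
\end{lemma}
\begin{proof}
If a feasible set is scheduled first, in index order, then the left side of~\eqref{eq:feas} is the worst-case completion time of job $j$. Conversely, let $S$ be the set of early jobs of a schedule, let $j\in S$, and let $i$ be the job of $S\cap[j]$ that is processed last. The left side of~\eqref{eq:feas} is at most the worst-case completion time of $i$, which is at most $d_i\le d_j$.
\end{proof}

\section{The Robustness Parameter}\label{sec:gamma}

We derive all lower bounds for \prob\ from one reduction, and then give the algorithm.

\subsection{Strong NP-Hardness, XNLP-Completeness and a SETH Lower Bound}

When deviations increase along the schedule, the worst scenario for an early job lengthens the last $\Gamma$ early jobs up to and including it. The due dates then constrain a sliding window, which motivates the following intermediate problem.

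\begin{definition}[Window-sum problem]
We are given, in unary, integers $\Gamma\ge2$, $T,N\ge1$ and $Z\ge0$, and a set $E\subseteq[T]$. Each $t\in[T]$ has a bound $a_t\in\{0,\dots,Z+\Gamma N\}$ and a table $e_t:\{0,\dots,N\}\to\{0,1,2\}$. Each $t\in E$ also has a bound $f_t\in\{0,\dots,2\Gamma\}$. Let $W_t=\{u\in[T]:t-\Gamma<u\le t\}$. Determine whether there are $z\in\{0,\dots,Z\}$ and $v_1,\dots,v_T\in\{0,\dots,N\}$ such that
\begin{align}
z+\sum_{u\in W_t}v_u&\le a_t&&\text{for all } t\in[T],\text{ with equality if } t\in E,\label{eq:w1}\\
\sum_{u\in W_t}e_u(v_u)&\le f_t&&\text{for all } t\in E.\label{eq:w2}
\end{align}
\end{definition}

A window of fixed sum has only $\Gamma-1$ free values. The offset $z$ supplies one more, and it will be stored in the \emph{number} of early jobs. This is why the lower bound has exponent $\Gamma$ rather than $\Gamma-1$. The equalities will be enforced by one aggregate constraint, as in reductions to unsplittable flow on a path \citep{BSW,GRU}.

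We now describe the reduction $\Phi$. Put $f_t=2\Gamma$ for $t\notin E$, and define
\begin{gather*}
\beta=|E|,\qquad w_u=|\{t\in E:u\in W_t\}|,\qquad A=\sum_{t\in E}a_t,\qquad C=N\sum_{u\in[T]}w_u,\qquad s_t=\sum_{u\in W_t}u,\\
L=2\Gamma+1,\qquad K=T(Z+\Gamma N+\Gamma)+1,\qquad M=KL(Z+\Gamma N+1).
\end{gather*}
Since $\beta\le T$ and $w_u\le\Gamma$, we have
\begin{equation}\label{eq:K}
A<K\qquad\text{and}\qquad (Z+\Gamma)\beta+C<K.
\end{equation}
The scheduling instance has robustness parameter $\Gamma$ and three kinds of jobs.
\begin{itemize}
\item There are $Z$ \emph{opening jobs}, with $\bar p=KL$, $\hat p=0$ and due date $ZKL$.
\item For each $t\in[T]$ there is a \emph{group} of \emph{option jobs} $(t,v)$, $v\in\{0,\dots,N\}$, with
\[
\bar p=w_t(N-v),\qquad \hat p=tM+K\big(Lv+e_t(v)\big),
\]
and due date $D_t=Ms_t+K(La_t+f_t)+K-1$.
\item There are $Z+\Gamma$ \emph{closing jobs}, with $\bar p=KL+\beta$, $\hat p=(T+1)M$ and due date
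\[
D^*=\Gamma(T+1)M+(Z+\Gamma)(KL+\beta)+C-A.
\]
\end{itemize}
As in the reduction of \citet{GS}, the last jobs have the largest deviations, so their due date tests only the nominal processing time of the jobs before them.

The deviations in group $t$ lie in $[tM,(t+1)M)$, and $Ms_t\le D_t<M(s_t+1)$. Moreover, $1=s_1<\dots<s_T\le\Gamma T$, and $D^*\ge\Gamma(T+1)M$ by~\eqref{eq:K}. Hence $ZKL<D_1<\dots<D_T<D^*$, and the instance is agreeable.

The nominal times of option jobs are small, so they do not prevent a schedule from taking several jobs of one group. The next lemma shows that the deviations do.

\begin{lemma}\label{lem:struct}
Let $S$ be a feasible set of the instance produced by $\Phi$.
\begin{enumerate}[label=(\roman*)]
\item $S$ contains at most $T$ option jobs. If it contains $T$, then it contains one from each group.
\item If $|S|=T+Z+\Gamma$, then $S$ contains exactly $T$ option jobs.
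\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Proof of (i).} Let $u_1\le\dots\le u_r$ be the groups of the option jobs of $S$, and put $u_i=0$ for $i\le0$. Condition~\eqref{eq:feas} for the $i$th of these jobs gives
\[
M\sum_{k=0}^{\Gamma-1}u_{i-k}\le D_{u_i}<M(s_{u_i}+1).
\]
Define $g(x)=\sum_{k=1}^{\Gamma-1}(x-k)_+$, so that $s_x=x+g(x)$. It follows that
\begin{equation}\label{eq:g}
\sum_{k=1}^{\Gamma-1}u_{i-k}\le g(u_i)\qquad\text{for all } i\in[r].
\end{equation}
As $\Gamma\ge2$, the function $g$ is strictly increasing on the positive integers. If $u_{i'}\ge(i')_+$ for all $i'<i$, then the left side of~\eqref{eq:g} is at least $g(i)$, and so $u_i\ge i$. By induction, $u_i\ge i$ for all $i\in[r]$, and therefore $r\le T$.

If $i\ge2$ and $u_{i-1}>i-1$, then the left side of~\eqref{eq:g} exceeds $g(i)$, and so $u_i>i$. Thus one strict inequality forces $u_r>r$. For $r=T$ this is impossible, so in that case $u_i=i$ for all $i$.

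\emph{Proof of (ii).} Let $y$ be the number of opening and closing jobs in $S$. By~(i), $y\ge Z+\Gamma$, so $S$ contains at least $\Gamma$ closing jobs. Condition~\eqref{eq:feas} for the last of them gives $yKL+\Gamma(T+1)M\le D^*$. By~\eqref{eq:K},
\[
yKL\le(Z+\Gamma)KL+(Z+\Gamma)\beta+C<(Z+\Gamma+1)KL.
\]
Hence $y=Z+\Gamma$.
\end{proof}

\begin{theorem}\label{thm:red}
Reduction $\Phi$ maps a window-sum instance to an agreeable instance of \prob\ with the same $\Gamma$, with $n=T(N+1)+2Z+\Gamma$ jobs, and with all numbers in $O(n^7)$. It is computable in logarithmic space. The window-sum instance has a solution if and only if some schedule has at least $T+Z+\Gamma$ early jobs.
\end{theorem}
\begin{proof}
We have $K=O(n^2)$, $M=O(n^5)$ and $D^*=O(n^7)$. All data are sums and products of polynomially bounded integers, which gives the space bound.

For $z\in\{0,\dots,Z\}$ and $v\in\{0,\dots,N\}^T$, let $S(z,v)$ consist of $z$ opening jobs, the jobs $(t,v_t)$ for $t\in[T]$, and $Z+\Gamma-z$ closing jobs. By Lemmas~\ref{lem:edd} and~\ref{lem:struct}, some schedule has at least $T+Z+\Gamma$ early jobs if and only if some set $S(z,v)$ is feasible. We determine when this happens.

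The opening jobs always satisfy~\eqref{eq:feas}. For job $(t,v_t)$, the left side of~\eqref{eq:feas} equals
\[
zKL+c_t+Ms_t+K\sum_{u\in W_t}\big(Lv_u+e_u(v_u)\big),\qquad\text{where } c_t=\sum_{u\le t}w_u(N-v_u).
\]
Since $0\le c_t\le C\le K-1$, this is at most $D_t$ if and only if
\begin{equation}\label{eq:A}
L\Big(z+\sum_{u\in W_t}v_u\Big)+\sum_{u\in W_t}e_u(v_u)\le La_t+f_t.
\end{equation}
There are at least $\Gamma$ closing jobs in $S(z,v)$, and only the last one needs to be checked. For this job, the left side of~\eqref{eq:feas} equals
\[
(Z+\Gamma)(KL+\beta)-\beta z+C-\sum_{u\in[T]}w_uv_u+\Gamma(T+1)M.
\]
This is at most $D^*$ if and only if $\beta z+\sum_uw_uv_u\ge A$, that is,
\begin{equation}\label{eq:B}
\sum_{t\in E}\Big(z+\sum_{u\in W_t}v_u\Big)\ge\sum_{t\in E}a_t.
\end{equation}

$(\Longrightarrow)$ A solution of~\eqref{eq:w1} and~\eqref{eq:w2} satisfies~\eqref{eq:B}. It also satisfies~\eqref{eq:A} for all $t$, where for $t\notin E$ we use $\sum_{u\in W_t}e_u(v_u)\le2\Gamma=f_t$.

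$(\Longleftarrow)$ Suppose that~\eqref{eq:B} holds and that~\eqref{eq:A} holds for all $t$. As $f_t<L$, inequality~\eqref{eq:A} gives $z+\sum_{u\in W_t}v_u\le a_t$. By~\eqref{eq:B}, equality holds for every $t\in E$. For these $t$, inequality~\eqref{eq:A} reduces to~\eqref{eq:w2}.
\end{proof}

We apply Theorem~\ref{thm:red} first to satisfiability. Splitting the variables into blocks and listing the assignments of each block is standard; see, e.g., \citet{PW}.

\begin{lemma}\label{lem:sat}
For every $\Gamma\ge2$, satisfiability of a CNF formula with $\nu$ variables and $m$ clauses reduces to window-sum with $T=\Gamma m$, $N=2^{\lceil\nu/\Gamma\rceil}-1$ and $Z=\Gamma N$.
\end{lemma}
\begin{proof}
Add unused variables and split the variables into $\Gamma$ blocks of size $\lceil\nu/\Gamma\rceil$. Identify the assignments of a block with $0,\dots,N$. Let $E=\{\Gamma,\dots,T\}$, and let $a_t=Z$ for all $t$. For $t=(c-1)\Gamma+i$ with $c\in[m]$ and $i\in[\Gamma]$, let $e_t(v)=0$ if assignment $v$ of block $i$ satisfies clause $c$, and $e_t(v)=1$ otherwise. For $t\in E$, let $f_t=\Gamma-1$ if $\Gamma$ divides $t$, and $f_t=2\Gamma$ otherwise.

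Subtracting consecutive equalities in~\eqref{eq:w1} gives $v_t=v_{t-\Gamma}$ for all $t>\Gamma$. Conversely, every sequence of period $\Gamma$ satisfies~\eqref{eq:w1} with $z=Z-\sum_{i=1}^\Gamma v_i$. So the solutions of~\eqref{eq:w1} correspond to the truth assignments. Condition~\eqref{eq:w2} at $t=c\Gamma$ says that some block satisfies clause $c$, and at the other positions it always holds.
\end{proof}

\begin{corollary}\label{cor:np}
Problem \prob\ is strongly NP-hard, even on agreeable instances.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:sat} with $\Gamma=\max\{\nu,2\}$, so that $N=1$, and then Theorem~\ref{thm:red}.
\end{proof}

\begin{corollary}\label{cor:seth}
Assume SETH, and fix $\Gamma\ge2$ and $\varepsilon>0$. Then \prob\ cannot be solved in $O(n^{\Gamma-\varepsilon})$ time, even on agreeable instances whose numbers are in $O(n^7)$.
\end{corollary}
\begin{proof}
We may assume $\varepsilon\le1$. Lemma~\ref{lem:sat} and Theorem~\ref{thm:red} turn a formula into an instance with $n=O(m2^{\nu/\Gamma})$ jobs, which can be written down in $n(\nu+m)^{O(1)}$ time. The algorithm would therefore decide satisfiability in $2^{(1-\varepsilon/\Gamma)\nu}(\nu+m)^{O(1)}$ time. A $k$-SAT formula has $O(\nu^k)$ distinct clauses, so this contradicts SETH.
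\end{proof}

For XNLP-hardness we use the following problem. It is XNLP-complete with respect to $k$ when all integers are given in unary \citep[Section~3.3]{BGNS}.

\begin{definition}[Accepting NNCCM]
We are given positive integers $k$ and $N$ and a sequence of $m$ checks $(i_c,i'_c,r_c,r'_c)\in[k]^2\times\{0,\dots,N\}^2$, $c\in[m]$. There are $k$ counters, initially $0$. Before each check, any of the counters may be increased, up to a value of at most $N$. Check $c$ rejects if counter $i_c$ equals $r_c$ and counter $i'_c$ equals $r'_c$. Determine whether there is a run in which no check rejects.
\end{definition}

\begin{corollary}\label{cor:xnlp}
With unary input, \prob\ is XNLP-complete with respect to $\Gamma$. In particular, it is W[$t$]-hard for every $t$. Hardness holds even on agreeable instances.
\end{corollary}
\begin{proof}
For membership, visit the jobs in EDD order, guess whether each belongs to $S$, and check~\eqref{eq:feas}. It suffices to store the current job, the number and total nominal time of the chosen jobs, and their $\Gamma$ largest deviations. For unary input of size $s$, this takes $O(\Gamma\log s)$ space and polynomial time.

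For hardness, we reduce Accepting NNCCM to window-sum in logarithmic space and apply Theorem~\ref{thm:red}. Let $\Gamma=2k$, $T=2km$ and $Z=0$. Let $E$ be the set of even positions, and let $a_t=N\min\{\lceil t/2\rceil,k\}$.

By induction on $j$, the equalities in~\eqref{eq:w1} hold if and only if $v_{2j-1}+v_{2j}=N$ for all $j\in[km]$. Assume that they do, and write $y_j=v_{2j}$. The inequality at $t=2j-1$ always holds if $j\le k$. For $j>k$ it reads
\[
y_{j-k}+(k-1)N+(N-y_j)\le kN,
\]
that is, $y_{j-k}\le y_j$. Hence the solutions of~\eqref{eq:w1} correspond to the ways of increasing the counters, with $y_{(c-1)k+i}$ as the value of counter $i$ at check $c$.

Let $e_t\equiv0$ for odd $t$. For $t=2((c-1)k+i)$ with $i\in[k]$, let $e_t(v)$ be the number of the two pairs $(i_c,r_c)$ and $(i'_c,r'_c)$ that equal $(i,v)$. For $t\in E$, let $f_t=1$ if $\Gamma$ divides $t$, and $f_t=2\Gamma$ otherwise. Then~\eqref{eq:w2} at $t=c\Gamma$ says that check $c$ does not reject, and at the other positions it always holds.
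\end{proof}

\subsection{A Faster XP Algorithm}

The DP of \citet{GS} stores, for each prefix of the jobs, each number of early jobs and each set of $\Gamma$ largest deviations, the least nominal processing time of the early jobs. This table has $\Theta(n^{\Gamma+2})$ entries for fixed $\Gamma$, so we cannot afford to fill it. We keep each row, indexed by the number of early jobs, in a stack that is updated lazily. The DP is then arranged so that most stacks are accessed only near their tops.

\paragraph{Lazy stacks.} Consider a stack $X[0],\dots,X[h-1]$ with top $X[h-1]$. Besides \emph{push} and \emph{pop}, it supports \emph{relax}$(c)$, which simultaneously replaces $X[\ell]$ by $\min\{X[\ell],X[\ell-1]+c\}$ for all $1\le\ell<h$.

We use the following consequence of the matrix searching algorithm of \citet{SMAWK}: the $(\min,+)$-convolution of an arbitrary sequence with a convex sequence can be computed in time linear in their total length \citep[Lemma~3.2, after negation]{AT}. Updating deeper entries exponentially less often, as we do below, is an idea that goes back to \citet{HS}.

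\begin{lemma}\label{lem:stack}
Starting from an empty stack, any $m\ge2$ push, pop and relax operations can be served online in $O(m\log m)$ total time.
\end{lemma}
\begin{proof}
We define a procedure $\mathrm{Run}(Y,B)$, where $B$ is a power of two and $Y$ is an array of length $h\le5B$. It serves the next $B$ operations as if $Y$ were the stack. It returns the resulting array and the sorted list of the arguments of the relax operations among them.

If $B=1$, it performs the operation directly. Otherwise, let $Y'$ consist of the top $\min\{h,2B\}$ entries of $Y$. Call $\mathrm{Run}(Y',B/2)$, call the procedure again with $B/2$ on the result, and merge the two sorted lists. Both calls receive arrays of length at most $2B+B/2=5(B/2)$. If $h\le2B$, we are done.

Suppose that $h>2B$, and number the entries of $Y'$ by their positions in $Y$. A relax operation moves information up by one position. Hence, after $i$ relax operations, the shortened stack and the full stack agree at all positions $\ell\ge h-2B+i$. Pops reach only positions $\ell\ge h-B$. So all pops are answered correctly, and the final entries at positions $\ell\ge h-B$ are correct.

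The positions $\ell<h-B$ are never popped. If there were $r$ relax operations and $\gamma(k)$ is the sum of their $k$ smallest arguments, then the final entry at such a position is
\begin{equation}\label{eq:conv}
\min_{0\le k\le\min\{\ell,r\}}\big\{Y[\ell-k]+\gamma(k)\big\}.
\end{equation}
Since $\gamma$ is convex, all these entries can be computed in $O(B)$ time.

The procedure thus takes $O(B)$ time besides its two recursive calls, and $O(B\log(2B))$ time in total. Call it for $B=1,2,4,\dots$ in turn, pausing whenever the next operation is not yet known. The stack has fewer than $B$ entries when the call with parameter $B$ starts, and the last call has $B\le m$.
\end{proof}

\paragraph{The states.} Let $V=\{0\}\cup\{\hat p_j:j\in[n]\}$. A \emph{profile} is a nonincreasing tuple $\pi\in V^\Gamma$, and $\tau_k(\pi)$ is the sum of its first $k$ entries. We write $\pi=(\rho,\mu)$, where $\rho$ consists of the first $\Gamma-1$ entries and is empty if $\Gamma=1$. In the sorted and padded list of deviations of a set $S$, let $\rho(S)$ be the first $\Gamma-1$ entries and $\mu(S)$ the next one. We say that $S$ \emph{fits} $(\rho,\mu)$ if $\rho(S)=\rho$ and $\mu(S)\le\mu$.

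The algorithm keeps a stack $X_\pi$ for each profile $\pi$. Missing entries, including $X_\pi[-1]$, are read as $\infty$.

\begin{definition}\label{def:correct}
Let $0\le t\le n$ and $D\ge d_t$. The stacks are \emph{correct for $(t,D)$} if the following hold for every profile $\pi$.
\begin{enumerate}[label=(\alph*)]
\item Every stored entry $x=X_\pi[\ell]$ satisfies $x\le D-\tau_\Gamma(\pi)$ and has a \emph{witness}: a feasible set $S\subseteq[t]$ with $|S|\ge\ell$ and
\begin{equation}\label{eq:wit}
\bar p(S)+\tau_k(S)\le x+\tau_k(\pi)\qquad\text{for } k=0,\dots,\Gamma.
\end{equation}
\item If $S\subseteq[t]$ is feasible, fits $\pi$ and satisfies $\bar p(S)\le D-\tau_\Gamma(\pi)$, then $X_\pi[\ell]\le\bar p(S)$ for all $0\le\ell\le|S|$.
\end{enumerate}
\end{definition}

A witness need not fit $\pi$. This freedom lets us insert artificial entries in Step~1 below, which keep the heights of neighboring stacks monotone.

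\paragraph{The algorithm.} Initially, the stack of the all-zero profile holds the single entry $0$, and the other stacks are empty. These stacks are correct for $(0,0)$. Stage $t=1,\dots,n$ has three steps.

Steps 1 and 2 are carried out for each $\rho$. Let $\pi^1,\dots,\pi^r$ be the profiles that begin with $\rho$, in increasing order of their last entries $\mu_1<\dots<\mu_r$. Write $X_a$ for $X_{\pi^a}$.

\begin{description}
\item[Step 1.] For $a=r-1,\dots,1$: while $X_a$ is shorter than $X_{a+1}$, push $d_{t-1}-\tau_\Gamma(\pi^a)$ onto $X_a$.
\item[Step 2.] For $a=2,\dots,r$: while the first missing position $\ell$ of $X_a$ satisfies $X_{a-1}[\ell]\le d_t-\tau_\Gamma(\pi^a)$, push $X_{a-1}[\ell]$ onto $X_a$.
\item[Step 3.] Simultaneously for all profiles $\pi=(\rho,\mu)$, and for $\ell\ge0$, let $x_\ell$ be the least of those of the following terms that apply:
\begin{align}
&X_\pi[\ell]&&\text{always},\label{eq:t1}\\
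&\bar p_t+X_\pi[\ell-1]&&\text{if }\hat p_t\le\mu,\label{eq:t2}\\
&\bar p_t+\min_{\mu'\in V,\ \mu'\le\mu}X_{(\eta,\mu',\mu')}[(\ell-1)_+]&&\text{if $\hat p_t$ occurs in $\rho$}.\label{eq:t3}
\end{align}
In~\eqref{eq:t3}, $\eta$ is $\rho$ with one copy of $\hat p_t$ deleted. Replace $X_\pi$ by the longest prefix of $x_0,x_1,\dots$ whose entries are all at most $d_t-\tau_\Gamma(\pi)$.
\end{description}

\begin{lemma}\label{lem:inv}
Suppose that the stacks are correct for $(t-1,d_{t-1})$ at the start of stage $t$. Then they are correct for $(t-1,d_{t-1})$ after Step~1, for $(t-1,d_t)$ after Step~2, and for $(t,d_t)$ after Step~3.
\end{lemma}
\begin{proof}
\emph{Step 1.} Pushing entries cannot violate (b). Suppose that $x=d_{t-1}-\tau_\Gamma(\pi^a)$ is pushed at position $\ell$, and let $x'=X_{a+1}[\ell]$. By (a), $x\ge x'+\mu_{a+1}-\mu_a$. The profiles $\pi^a$ and $\pi^{a+1}$ differ only in their last entries, so $x+\tau_k(\pi^a)\ge x'+\tau_k(\pi^{a+1})$ for all $k$. Hence a witness for $x'$ is a witness for $x$.

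\emph{Step 2.} A copied entry keeps its witness, because $\tau_k(\pi^{a-1})\le\tau_k(\pi^a)$ for all $k$. So (a) holds.

We prove (b) by induction on $a$. Let $S\subseteq[t-1]$ be feasible and fit $\pi^a$, with $\bar p(S)\le d_t-\tau_\Gamma(\pi^a)$. If $\bar p(S)\le d_{t-1}-\tau_\Gamma(\pi^a)$, then the conclusion of (b) held before the step. Otherwise, all entries that $X_a$ had before the step are smaller than $\bar p(S)$. In addition, feasibility gives $\bar p(S)+\tau_\Gamma(S)\le d_{t-1}$, and so $\mu(S)<\mu_a$. Thus $a\ge2$ and $S$ fits $\pi^{a-1}$. By induction, $X_{a-1}[\ell]\le\bar p(S)\le d_t-\tau_\Gamma(\pi^a)$ for all $\ell\le|S|$. Step~2 therefore fills every missing position $\ell\le|S|$ of $X_a$ with a value of at most $\bar p(S)$.

\emph{Step 3, property (a).} The bound on the entries holds by construction, and an entry given by~\eqref{eq:t1} keeps its witness. An entry given by~\eqref{eq:t2} or~\eqref{eq:t3} has the form $\bar p_t+x$, where $x$ is an entry of some stack $X_{\pi'}$ with a witness $S\subseteq[t-1]$ of size at least $\ell-1$. We show that $S'=S\cup\{t\}$ is a witness for the new entry.

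For $k\ge1$ we have $\tau_k(S')=\max\{\tau_k(S),\tau_{k-1}(S)+\hat p_t\}$. Hence
\[
\bar p(S')+\tau_k(S')\le\bar p_t+x+\max\{\tau_k(\pi'),\tau_{k-1}(\pi')+\hat p_t\}.
\]
The maximum on the right is the sum of the $k$ largest values among $\hat p_t$ and the entries of $\pi'$. The $\Gamma$ largest of these values form $\pi$ in case~\eqref{eq:t2}, and $(\rho,\mu')$ with $\mu'\le\mu$ in case~\eqref{eq:t3}. So the maximum is at most $\tau_k(\pi)$, which proves~\eqref{eq:wit} for $k\ge1$. The case $k=0$ is immediate. Taking $k=\Gamma$ gives $\bar p(S')+\tau_\Gamma(S')\le\bar p_t+x+\tau_\Gamma(\pi)\le d_t$, so $S'$ is feasible.

\emph{Step 3, property (b).} Let $S\subseteq[t]$ be feasible and fit $\pi=(\rho,\mu)$, with $\bar p(S)\le d_t-\tau_\Gamma(\pi)$. It suffices to show that $x_\ell\le\bar p(S)$ for all $\ell\le|S|$. Let $S^-=S\setminus\{t\}$. We consider three cases, and in each we use (b) for $(t-1,d_t)$.

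Case 1: $t\notin S$. Term~\eqref{eq:t1} gives the claim.

Case 2: $t\in S$ and $\hat p_t\le\mu(S)$. Then $\hat p_t\le\mu$, and $S^-$ fits $\pi$. Term~\eqref{eq:t1} gives the claim for $\ell=0$, and term~\eqref{eq:t2} gives it for $1\le\ell\le|S|$.

Case 3: $t\in S$ and $\hat p_t>\mu(S)$. Then $\hat p_t$ occurs in $\rho$. Put $\mu'=\mu(S)\le\mu$. Deleting job $t$ moves $\mu'$ to position $\Gamma-1$ of the list of deviations, so $S^-$ fits $\pi'=(\eta,\mu',\mu')$. Since $\tau_\Gamma(\pi')\le\tau_\Gamma(\pi)$, we have $\bar p(S^-)\le d_t-\tau_\Gamma(\pi')$. Hence $X_{\pi'}[(\ell-1)_+]\le\bar p(S^-)$ for all $\ell\le|S|$, and term~\eqref{eq:t3} gives the claim.
\end{proof}

\begin{theorem}\label{thm:xp}
For every $\Gamma\ge1$, problem \prob\ can be solved in $O(n^{\Gamma+1}\log n)$ time. The hidden constant does not depend on $\Gamma$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inv}, the final stacks are correct for $(n,d_n)$. Let $\ell^*$ be the largest position stored in any of them. By (a), some feasible set has at least $\ell^*$ jobs. By (b), applied to the profile $(\rho(S),\mu(S))$, every feasible set $S$ has at most $\ell^*$ jobs. So the optimal number of tardy jobs is $n-\ell^*$.

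We next count stack operations. Since $|V|\le n+1$, the number $R$ of tuples $\rho$ satisfies
\[
R\le\binom{n+\Gamma-1}{\Gamma-1}\le\frac{(2n)^{\Gamma-1}}{(\Gamma-1)!},
\]
and there are at most $(n+1)R$ stacks. By (a), no stack has more than $n+1$ entries, and no step leaves a stack shorter than it found it. The total growth of all stacks is therefore $O(n^2R)$.

Step~1 costs $O(n)$ operations for each $\rho$, plus the growth it causes.

For Step~2, fix $\rho$, and let $h_a$ and $h'_a$ be the heights of $X_a$ before and after the step. Step~1 ensures that $h_1\ge\dots\ge h_r$. To extend $X_a$, pop the entries of $X_{a-1}$ at positions $\ell\ge h_a$, read them, and push them back. This takes $O(1+h'_{a-1}-h_a)$ operations, and
\[
\sum_{a=2}^r(h'_{a-1}-h_a)=\sum_{a=2}^{r}(h'_{a-1}-h_{a-1})+(h_1-h_r).
\]
So Step~2 also costs $O(n)$ operations for each $\rho$, plus a constant times the growth it causes.

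In Step~3, first compute all terms~\eqref{eq:t3}, which occur only if $\Gamma\ge2$. For each $\eta$, scan $\mu$ in increasing order, read $X_{(\eta,\mu,\mu)}$ in full, and maintain the entrywise minimum of the stacks read so far. There are at most $R$ pairs $(\eta,\mu)$, so this takes $O(nR)$ operations. Then rebuild in full the at most $R$ stacks to which~\eqref{eq:t3} applies. Any other stack is unchanged if $\hat p_t>\mu$. If $\hat p_t\le\mu$ and the stack is nonempty, read its top entry $x$, apply relax$(\bar p_t)$, and push $x+\bar p_t$ if this is at most $d_t-\tau_\Gamma(\pi)$. Step~3 thus takes $O(nR)$ operations.

Over all $n$ stages there are $O(n^2R)$ operations, and each stack receives $O(n^2)$ of them. By Lemma~\ref{lem:stack}, the amortized cost of an operation is $O(\log n)$. Locating a stack in a trie of profiles costs $O(\Gamma)$. Since $\Gamma2^{\Gamma-1}/(\Gamma-1)!$ is bounded, the total time is $O(n^{\Gamma+1}\log n)$.

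To recover a schedule, let each computed entry point to the entry it came from and to the job added, if any. For an entry computed by~\eqref{eq:conv}, record the minimizing $k$ and the sorted list, with each argument labeled by its job. These $k$ jobs describe a shortest path through the corresponding relax operations, so each of its steps attains the minimum in that operation. Following the pointers from position $\ell^*$ therefore yields a witness, as constructed in Lemma~\ref{lem:inv}, within the same time bound.
\end{proof}

\section{Agreeable Due Dates and Deviations}\label{sec:agree}

The instances in Corollary~\ref{cor:seth} are agreeable. On this class, the lower bound can be matched.

\begin{theorem}\label{thm:agree}
For every fixed $\Gamma\ge2$, agreeable instances of \prob\ can be solved in $O(n^\Gamma\log n)$ time. Under SETH, the exponent $\Gamma$ is optimal.
\end{theorem}
\begin{proof}
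Index the jobs so that both due dates and deviations are nondecreasing. Add $\Gamma-1$ dummy jobs at the front, with all data zero. For an increasing tuple $J$ of $\Gamma-1$ jobs, let $F(\ell,J)$ be the least nominal processing time of a feasible set that consists of all dummy jobs and $\ell$ original jobs, and whose last $\Gamma-1$ jobs are $J$. Then $F(0,J)=0$ if $J$ is the tuple of dummy jobs, and $F(0,J)=\infty$ otherwise.

Let $\ell\ge1$ and $J=(I,j)$, where $j$ is an original job. The $\Gamma$ largest deviations of a set are those of its last $\Gamma$ jobs. Therefore
\[
F(\ell,(I,j))=\bar p_j+\min_i\Big\{F(\ell-1,(i,I))~:~F(\ell-1,(i,I))+\hat p_i\le d_j-\bar p_j-\hat p_j-\sum_{u\in I}\hat p_u\Big\},
\]
where $i$ ranges over the jobs that precede all jobs of $J$.

Fix $\ell$ and $I$, and scan $j$ in increasing order. Insert each job $i$, once it becomes admissible, into a balanced search tree with key $F(\ell-1,(i,I))+\hat p_i$ and value $F(\ell-1,(i,I))$. Each minimum is then a query for the least value among the keys up to a threshold, which takes $O(\log n)$ time. There are $O(n^{\Gamma-1})$ pairs $(\ell,I)$, and each takes $O(n\log n)$ time. The maximum number of early jobs is the largest $\ell$ for which some $F(\ell,J)$ is finite. Optimality of the exponent is Corollary~\ref{cor:seth}.
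\end{proof}

\section{The Ex Post Variant}\label{sec:expost}

We show that the ex post variant is hard with a single deviation. The reduction starts from a deterministic problem.

\begin{definition}[Bounded-tardiness problem]
We are given jobs with processing times $p_j$ and due dates $d_j$, and integers $\lambda$ and $\kappa$. Determine whether there is a single-machine schedule with at most $\kappa$ tardy jobs in which every job $j$ completes by $d_j+\lambda$.
\end{definition}

This problem is strongly NP-complete \citep[Theorem~1]{HHPS}. We may assume that all $p_j\ge1$, since jobs of length zero can be processed first. We may also assume that $\lambda\ge1$, since the EDD order decides the case $\lambda=0$, and that $\kappa$ is at most the number of jobs.

We also need hardness with respect to $\kappa$. The proof pairs jobs whose due dates are about $\lambda$ apart, a device used by \citet{HHPS}.

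\begin{lemma}\label{lem:bt}
With binary input, the bounded-tardiness problem is W[1]-hard with respect to $\kappa$.
\end{lemma}
\begin{proof}
We reduce from $k$-sum, which is W[1]-hard with respect to $k$ \citep{ALW}. The input consists of positive integers $a_1\ge\dots\ge a_h$ with sum $A$, an integer $1\le k<h$, and a target $0<B<A$. The question is whether some $I\subseteq[h]$ of size $k$ has $a(I):=\sum_{i\in I}a_i=B$.

Let $M=4A$, $\Lambda=12A$, $\lambda=h\Lambda$ and $\kappa=2k$. Define
\[
\Delta_x=0\ \ (0\le x<h),\qquad\Delta_h=kM+B,\qquad\Delta_x=kM-A\ \ (h<x<2h),\qquad\Delta_{2h}=kM-B.
\]
For $i\in[h]$, create \emph{number jobs} $i$ and $h+i$, with $p_i=M+a_i$ and $p_{h+i}=M-a_i$. Number job $x$ has due date $x\Lambda$. For each $x\in[2h]$, add \emph{fillers} with due date $x\Lambda$ and total length $\Lambda+\Delta_x-\Delta_{x-1}-p_x$. This quantity is positive and in $O(kA)$, so it can be split into $O(k)$ fillers of length at most $A$. The jobs due by $x\Lambda$ then have total length $x\Lambda+\Delta_x$.

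Let $Q$ be a set of jobs, and postpone their due dates by $\lambda$. All resulting due dates can be met if and only if, for every $x\ge1$, the jobs now due by $x\Lambda$ have total length at most $x\Lambda$. Let $Q_x$ be the set of jobs of $Q$ whose original due dates lie in $((x-h)\Lambda,x\Lambda]$. For $x\le2h$, the condition reads
\begin{equation}\label{eq:cover}
p(Q_x)\ge\Delta_x.
\end{equation}

$(\Longrightarrow)$ Given a solution $I$, let $Q=\{i,h+i:i\in I\}$. For $h\le x\le2h$, the set $Q_x$ contains exactly one of $i$ and $h+i$ for each $i\in I$. So $p(Q_x)\ge kM-A$, $p(Q_h)=kM+B$ and $p(Q_{2h})=kM-B$, and~\eqref{eq:cover} holds for all $x\le 2h$. Each $x>2h$ adds at most one job, of length less than $\Lambda$, so the condition holds there too.

$(\Longleftarrow)$ Let $Q$ be the set of tardy jobs of a solution. A set of at most $k$ jobs that contains fewer than $k$ number jobs has length at most $(k-1)M+2A<kM-A$. By~\eqref{eq:cover}, we get $|Q_x|\ge k$ for $h\le x\le2h$. The sets $Q_h$ and $Q_{2h}$ partition $Q$, and $|Q|\le2k$. So each of them has exactly $k$ jobs, and by the same bound these are all number jobs.

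Let $I=Q_h$ and $I'=\{i:h+i\in Q_{2h}\}$. For $y\in[h]$, the inequality $|Q_{h+y}|\ge k$ says that $|I'\cap[y]|\ge|I\cap[y]|$. Since the $a_i$ are nonincreasing, $a(I')\ge a(I)$. Finally, \eqref{eq:cover} for $x=h$ and $x=2h$ gives $B\le a(I)\le a(I')\le B$.
\end{proof}

\begin{theorem}\label{thm:expost}
For $\Gamma=1$, problem \probx\ is strongly NP-hard. For $\Gamma=1$ and binary input, it is also W[1]-hard with respect to $k_u$.
\end{theorem}
\begin{proof}
Given a bounded-tardiness instance, let $\theta=\kappa+1$ and $M=2\theta+2$. Set $\Gamma=1$ and create the following jobs.
\begin{center}
\begin{tabular}{lccc}
\hline
Jobs & $\bar p$ & $\hat p$ & Due date\\
\hline
$\theta+1$ trigger jobs & $0$ & $\theta$ & $\theta$\\
$\theta$ unit jobs & $1$ & $0$ & $\theta$\\
one shift job & $1$ & $\theta+M\lambda$ & $2\theta+1$\\
one main job for each given job $j$ & $Mp_j$ & $0$ & $M(d_j+\lambda)+2\theta+1$\\
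\hline
\end{tabular}
\end{center}
We ask for a schedule with at most $\theta$ tardy jobs in every scenario. The numbers grow only polynomially, and $k_u=\kappa+3$. By the result of \citet{HHPS} and Lemma~\ref{lem:bt}, it remains to show that the two instances are equivalent. Given an order of the main jobs, let $C_j$ be the completion time of job $j$ when the given jobs are processed in that order.

$(\Longrightarrow)$ Process the trigger jobs, the unit jobs and the shift job, followed by the main jobs in the order of a solution. Suppose that a trigger job deviates. The trigger jobs complete by $\theta$, the shift job completes at $2\theta+1$, and main job $j$ completes at $MC_j+2\theta+1$. So only the $\theta$ unit jobs are tardy.

Suppose that the shift job deviates. The trigger and unit jobs are on time. Main job $j$ completes at $M(C_j+\lambda)+2\theta+1$, so it is tardy exactly when $C_j>d_j$. Including the shift job, at most $\kappa+1=\theta$ jobs are tardy. The scenario without deviations is no worse.

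$(\Longleftarrow)$ Take a schedule with at most $\theta$ tardy jobs in every scenario, and let its first trigger job deviate. This job must be the first of the schedule, since otherwise all $\theta+1$ trigger jobs are tardy. Hence all $\theta$ unit jobs are tardy, and every other job must be on time. Since $M>2\theta+1$, the shift job precedes all main jobs. Main job $j$ completes no earlier than $MC_j$, so $MC_j\le M(d_j+\lambda)+2\theta+1$, and therefore $C_j\le d_j+\lambda$.

Now let the shift job deviate. It is tardy, since $\lambda\ge1$. Main job $j$ completes no earlier than $M(C_j+\lambda)$, so it is tardy whenever $C_j\ge d_j+1$. Hence at most $\theta-1=\kappa$ jobs have $C_j>d_j$.
\end{proof}

\section{Summary and Discussion}\label{sec:sum}

We considered the number of tardy jobs on a single machine when early completion must be guaranteed against $\Gamma$ deviations. The problem is strongly NP-hard, and with unary input it is XNLP-complete with respect to $\Gamma$. Its running time drops from $O(n^{\Gamma+3})$ to $O(n^{\Gamma+1}\log n)$, and SETH excludes $O(n^{\Gamma-\varepsilon})$ for every fixed $\Gamma\ge2$. For agreeable instances, under SETH and for fixed $\Gamma\ge2$, the optimal exponent is exactly $\Gamma$. The ex post variant behaves differently. It has no XP algorithm with respect to $\Gamma$ unless P${}={}$NP, and no FPT algorithm with respect to $k_u$ unless FPT${}={}$W[1].

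We have not determined the exact exponent for general instances, which under SETH lies in $[\Gamma,\Gamma+1]$ for $\Gamma\ge2$. We also do not know whether the case $\Gamma=1$ can be solved in truly subquadratic time, or whether the problem belongs to XNLP when the numbers are given in binary.

\end{document}
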